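# Tractability of Bounds on Path-Specific Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific effect with a recanting witness is in general not identified by experiments, which only confine it to an interval. We ask when this interval can be computed, and show that the answer depends on how the witnesses are placed relative to one another. We give a complete graphical classification for effects defined by blocking edges in Markovian models, where the graph is fixed and the finite domains of the variables may grow. The sharp bounds are either computable in polynomial time, or NP-hard but approximable to any fixed additive error in quasi-polynomial time, or NP-hard to approximate within some constant. If an unblocked path contains three witnesses, it is NP-hard even to distinguish data that confine the path-specific probability to $[0,\varepsilon]$ from data that allow every value in $[0,1]$.

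## 1 Introduction

A path-specific effect measures how a treatment changes an outcome when certain edges are blocked, that is, made to carry the values they would have carried under a reference treatment [14]. Avin, Shpitser and Pearl [3] showed that in Markovian models such an effect is identifiable from experiments exactly when there is no *recanting witness*. This is a variable that must be evaluated both under the treatment and under the reference. Shpitser [17] extended the criterion to hidden confounders.

When a witness exists, one can still ask for sharp bounds. With one witness they are given by a linear program [12], which Levis and Bonvini [10] recently developed as an optimal transport problem. Several post-treatment confounders can be treated as one vector-valued witness, but this discards what is known about the causal relations among them.

General methods keep that knowledge at the price of polynomial programs of exponential size [20], and Bellot [4] studies when such programs become linear. Bounding counterfactuals is NP-hard when the graph is part of the input [19], and there are related results for influence diagrams [11]. These results do not say whether a particular effect in a particular graph is easy or hard to bound.

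The recanting witness criterion asks only whether the set of witnesses is empty. We show that the arrangement of this set decides how hard the bounds are to compute.

### 1.1 A Motivating Example

In the example of [3], the drug AZT ($A$) affects pneumonia ($P$), headaches ($H$) and survival ($S$). Pneumonia prompts antibiotics ($B$), headaches prompt painkillers ($K$), and $P$, $B$ and $K$ affect survival. Suppose headaches also affect survival directly, and that each variable is a detailed record with many possible values.

To remove the contribution of the two medications, we block $B\to S$ and $K\to S$. Both $P$ and $H$ are then witnesses. Our results give three different answers for three close variants.

- In the graph just described, the bounds are NP-hard, but can be approximated in quasi-polynomial time.
- If we add the edge $P\to H$, they can be computed exactly in polynomial time.
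- If we further add a measured risk factor whose only child is $P$, it becomes NP-hard to tell whether the data nearly determine the effect or say nothing about it.

### 1.2 Outline and Discussion of the Approach

Our criterion examines witnesses in pairs. A pair is *separated* if it is d-separated by the treatment and its common parents. It is *linked*, roughly, if one witness is a parent of the other through an unblocked edge, and the child sees everything the parent sees. The bounds are easy if all pairs are linked. They have intermediate difficulty if some pairs are separated and the rest are linked. In every other case they are hard to approximate.

We regard an unknown mechanism as a player who must answer every configuration of its parents. Experiments fix the distribution of each answer, and leave the player free to correlate different answers. The upper bound is then the value of a cooperative game, and the graph determines what each player knows.

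Several ingredients are borrowed. Coupling two worlds node by node is the idea behind the graph-causal transport of Cheridito and Eckstein [5]. Pairwise couplings need not come from one causal model [6], but they can be glued along a tree [18]. Our approximation scheme extends the sampling argument for free games of Aaronson, Impagliazzo and Moshkovitz [1] to constrained players with overlapping information. It also uses the idea of lattice conditional independence [2], and a structure akin to the partially nested teams of Ho and Chu [8].

Sections 2 and 3 set up the problem, Section 4 gives the hard patterns, and Section 5 gives the classification. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Causal Models and Bounds

A Markovian model on a directed acyclic graph $G$ sets $V=f_V(Pa(V),U_V)$ for each node $V$, where the $U_V$ are independent and the observed variables have finite domains. A *row* of $V$ is an assignment $x$ to its parents, and $V_x=f_V(x,U_V)$ is the *answer* on that row. The random function $x\mapsto V_x$ is the *mechanism* of $V$. The *table* of $V$ lists the law of $V_x$ for each row.

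The set $P_*$ of all experimental distributions contains the tables and is determined by them. A Markovian model on $G$ with the given tables is called *compatible*.

**Definition 1** (path-specific counterfactual [3, 14]). Fix a treatment $Z$, values $z\ne z^*$, an outcome $Y$, and a set $g$ of edges of $G$. Put $Z^*=z^*$ and $Z^g=z$. For every other node $V$:

- $V^*$ is its answer on the row formed by the values $P^*$ of its parents $P$;
- $V^g$ is its answer on the row with entry $P^g$ if $P\to V$ is in $g$, and $P^*$ otherwise.

We call these the two *versions* of $V$. The corresponding rows are its *reference row* and its *$g$-row*.

We study $\theta=P(Y^g=y)$. The $g$-specific effect on the event $Y=y$ is $\theta$ minus the known quantity $P(Y^*=y)$.

We may delete the edges into $Z$, and then all non-ancestors of $Y$. An *open path* is a directed path from $Z$ to $Y$ inside $g$. An edge is *open* if it lies on an open path, and *closed* otherwise. We may replace $g$ by the set of open edges, as with the effect-invariant rules of [3]. Indeed, any other edge of $g$ has either a tail whose two versions agree, or a head whose $g$-version is never used. We assume an open path exists, since otherwise $Y^g=Y^*$.

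**Definition 2** (bounding problem). Fix $G$, $Z$, $Y$ and $g$. The input consists of finite domains, rational tables and the values $z,z^*,y$, and has length $n$. The output is the minimum $\theta^-$ and maximum $\theta^+$ of $\theta$ over compatible models.

The compatible laws of each mechanism form a polytope, and $\theta$ is continuous on their product. So every value in $[\theta^-,\theta^+]$ is attained. Approximation errors below are additive. Our algorithms maximize the probability of any event about $Y$, so they also yield $\theta^-$ by complementation.

### 2.2 Games and Hard Problems

In a two-player game, Alice and Bob receive a random pair of questions, answer without communicating, and earn a payoff in $[0,1]$. The value $\omega$ is their largest expected payoff. Randomness independent of the questions does not help them.

A game is *free* if the questions are independent and uniform. Its value is NP-hard to compute: ask each player for one of three colors for a random vertex of a graph, and reject different colors on the same vertex or equal colors on adjacent vertices. The value is 1 exactly when the graph is 3-colorable. We also use the following results.

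- **Free games** [1, Corollary 8]. Under the Exponential Time Hypothesis (ETH), there is $\varepsilon>0$ such that approximating the value of a free game of size $n$ within $\varepsilon$ requires time $n^{(\log n)^{1-o(1)}}$.
- **Cuts** [7]. It is NP-hard to approximate, within some additive constant, the largest fraction $\kappa$ of the edges of a graph that can be cut.
- **Colorings** [15]. For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.
- **Parallel repetition** [16]. If a win-or-lose game has value at most $1-\delta$, the value of its $k$-fold repetition tends to zero with $k$, at a rate depending only on $\delta$ and the number of answers.

**Definition 3** (difference game). Draw $e\in E$ and $t\in T$ independently and uniformly. Alice receives $e$. Bob receives a question $q(e,t)\notin E$ from which $t$ can be read off. Both answer in a finite abelian group $\Gamma$. They win if Bob's answer minus Alice's lies in a given set $D(e,t)$.

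**Lemma 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish difference games with $\omega=1$ from those with $\omega\le\varepsilon$. This holds even for games that also have a strategy which always loses.*

## 3 Witnesses and Couplings

**Definition 4** (recanting witness [3]). A node $R\ne Z$ is a *witness* if it lies on an open path and has a directed path to $Y$ containing a closed edge.

It follows that the tail of an open edge into a witness is either $Z$ or another witness.

To evaluate $Y^g$, we need $V^g$ when $V$ lies on an open path, and $V^*$ when $V$ has a directed path to $Y$ containing a closed edge. Let $\bar V$ list the needed versions of $V\neq Z$. It is a pair for a witness and a single value for any other node.

Since mechanisms are independent, the variables $\bar V$ form a Bayesian network on $G-Z$. The kernel of a non-witness is given by its table. The kernel of a witness $R$, with reference row $x$ and $g$-row $x'$, is the coupling

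$$\gamma_R(r,r'\mid x,x')=P(R_x=r,\ R_{x'}=r').$$

Thus $\theta$ is a known function of these couplings, affine in each $\gamma_R$.

Deciding whether given data determine $\theta$ exactly is always easy.

**Theorem 1.** *For every fixed $G$ and $g$, one can decide in polynomial time whether $\theta^-=\theta^+$.*

*Proof:* View $\gamma_R$ as a point in a product of transport polytopes, one for each unordered pair of distinct rows. Any coupling of one pair of rows is realized by a mechanism whose remaining answers are independent. All other pairs then have the product coupling. Points of this form affinely span the product of the polytopes.

Taking an affine basis of each polytope therefore gives a polynomial-size list of realizable points that affinely spans all realizable ones. A function affine in each argument is constant if and only if it is constant on the product of these lists. The number of witnesses is fixed, so this can be checked in polynomial time. □

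The next lemma shows that our negative results do not depend on zeros in the tables.

**Lemma 2.** *If $G$ has $k$ nodes and each row of each table is changed by at most $\delta$ in total variation, then $\theta^-$ and $\theta^+$ change by at most $2k\delta$.*

*Proof:* Take a model compatible with either set of tables. Using fresh independent noise, pass each answer through a maximal coupling to the corresponding row of the other set. The original evaluation of $Y^g$ consults at most $2k$ answers. Each consulted row is independent of the mechanism that answers it, so each of these answers changes with probability at most $\delta$. If none changes, neither does $Y^g$. □

## 4 Problematic Witness Patterns

Six patterns obstruct approximation.

- **(a)** An open path contains three witnesses.
- **(b)** There is an open edge $X\to R$ between witnesses, and some parent of $X$ other than $Z$ is not a parent of $R$.
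- **(c)** Two witnesses, neither an ancestor of the other, are d-connected in $G-Z$ given their common parents.
- **(d)** A witness receives open edges from two witnesses.
- **(e)** The only open edge into some witness comes from a witness.
- **(f)** A witness $R_1$ is an ancestor of another witness $R_2$, and there is no open edge $R_1\to R_2$.

If (a) is absent, a witness that sends an open edge to another witness receives its only open edge from $Z$.

Our constructions share some conventions. We *watch* a witness $R$ by making every proper descendant of $R$, other than $Y$, include its own row in its value. The $g$-row of $Y$ then reveals both versions of $R$. It reveals $R^g$ along open edges, and $R^*$ along any path containing a closed edge. With $Y$ binary, we can therefore make $\theta$ the expectation of any $[0,1]$-valued *score* of the versions of the watched witnesses. Unspecified nodes are constant. As $G$ is fixed, all tables have polynomial size.

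We *examine* $R$ by watching it and giving it the value $(x,b)$ on row $x$, where the *mask* $b$ is uniform in a group $\Gamma$. Our scores use its two masks only through $\Delta_R=b^g-b^*$. When optimizing, we may then treat the mask as an arbitrary deterministic function $\beta$ of the row. Conditioning on $U_R$ gives such a function. Conversely, adding one uniform element of $\Gamma$ to all values of $\beta$ gives a compatible mechanism with the same $\Delta_R$.

**Theorem 2.** *Suppose (a), (b) or (c) is present. For every $\varepsilon>0$, it is NP-hard to distinguish tables with $[\theta^-,\theta^+]=[0,1]$ from tables with $[\theta^-,\theta^+]\subseteq[0,\varepsilon]$.*

*Proof:* From a game of Lemma 1 we construct tables with $[\theta^-,\theta^+]=[0,\omega]$.

*Pattern (a).* The path begins $Z\to X'\to X\to R$, with $X'$, $X$ and $R$ all witnesses. Let $X'$ be blank when $Z=z^*$, and uniform in $T$ when $Z=z$. When $X'$ is blank, let $X$ be uniform in $E$. When $X'=t$, let $X$ have the law of $q(e,t)$ for uniform $e$. Examine $R$.

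Write $e=X^*$ and $t=(X')^g$. Both can be read from the rows of $R$. Give score 1 if $X^g=q(e,t)$ and $\Delta_R\in D(e,t)$, and score 0 otherwise.

In every compatible model $(e,t)$ is uniform, since $e$ depends only on $U_X$ and $t$ only on $U_{X'}$. The reference row of $R$ is a function of $e$, and its $g$-row is a function of $X^g$. So each $\beta$ defines a strategy for the game, and $\theta\le\omega$.

Conversely, let $X$ draw a single $e$, answer $e$ when $X'$ is blank, and answer $q(e,t)$ when $X'=t$. Distinct questions give distinct rows of $R$, so every strategy is represented by some $\beta$. An optimal strategy gives $\theta=\omega$, and a losing one gives $\theta=0$.

*Pattern (b).* We may assume (a) is absent. Let $C$ be the parent in question. The edge $C\to X$ is closed and $Z\to X$ is open. Let $C=(e,t)$ be uniform. Let $X=e$ when $Z=z^*$, and $X=q(e,t)$ when $Z=z$. Examine $R$ with the same score. Since $R$ does not read $C$, its two rows encode exactly the two questions.

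Pattern (c) is treated in the appendix. □

For example, take the complete graph on $Z,M_1,\dots,M_k,Y$ in that order, and block only $M_k\to Y$. This gives the natural direct effect with respect to $M_k$, and the witnesses are $M_1,\dots,M_{k-1}$. Theorem 2 applies as soon as there are three such confounders. On this graph, by Theorems 1 and 2, exact identification by given data is easy to recognize, while approximate identification is NP-hard to recognize.

**Theorem 3.** *If any of (a)–(f) is present, then $\theta^+$ is NP-hard to approximate within some constant.*

For patterns (d)–(f), the appendix makes $\theta^+$ an affine function of the maximum cut of a graph.

## 5 Main Result

**Definition 5** (linked and separated witnesses). Two witnesses are *linked* if they can be named $X$ and $R$ so that:

1. the only open edge into $X$ is $Z\to X$;
2. the open edges into $R$ are exactly $Z\to R$ and $X\to R$;
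3. $Pa(X)\subseteq Pa(R)$.

Two witnesses are *separated* if they are d-separated in $G-Z$ by their common parents.

Both conditions can be checked in time polynomial in the size of $G$. Neither member of a separated pair is an ancestor of the other, since a directed path between them would avoid their common parents. Call $(G,g)$ *orderly* if every pair of witnesses is linked or separated.

**Lemma 3.** *If $(G,g)$ is not orderly, one of (a)–(f) is present.*

*Proof:* Suppose none is present, and take a pair that is not separated. As (c) is absent, one member $X$ is an ancestor of the other, $R$. As (f) is absent, $X\to R$ is an open edge. The absence of (a) gives condition 1, that of (d) and (e) gives condition 2, and that of (b) gives condition 3. So the pair is linked. □

In the orderly case, a witness has at most one witness parent, to which it is linked. That parent has no witness parent of its own. Every witness receives an open edge from $Z$.

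**Lemma 4.** *If $(G,g)$ is orderly, then $\theta^+$ is the maximum of $\theta$ when each coupling $\gamma_R(\cdot,\cdot\mid x,x')$ is chosen separately, subject only to its two marginals.*

*Proof:* Every compatible model supplies such couplings, so this maximum is at least $\theta^+$. As $\theta$ is affine in each coupling, the maximum is attained with every coupling at a vertex of its transport polytope. The support of a vertex is a forest in the bipartite graph of first and second values. Otherwise mass could be shifted in either direction around a cycle.

For each witness $R$, form a graph on its rows by joining the pairs consulted with positive probability. If $R$ has no witness parent, these pairs have the form $(z^*,c),(z,c)$, and the graph is a matching.

If $R$ has a witness parent $X$, the pairs have the form $(z^*,p,c),(z,p',c)$. By condition 3, $c$ determines both rows of $X$, and $(p,p')$ lies in the support of the corresponding coupling of $X$. So the graph is a disjoint union of forests, one for each $c$.

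Root each tree. Draw the answer at its root from the table, and draw each further answer from the prescribed coupling, conditionally on the answer at its predecessor. This gives a compatible mechanism with the prescribed coupling on every consulted pair. Doing so independently for all witnesses attains the maximum. □

**Definition 6** (nested decision problem). Let $N$ be a finite partially ordered set of variables with finite domains, and let ${\downarrow}v$ be the set of variables strictly below $v$. For each $v$ and each value $x$ of ${\downarrow}v$, we are given a nonempty polytope $\mathcal P_{v,x}$ of distributions for $v$, described by rational linear inequalities. A *strategy* selects one point from each polytope, and so defines a Bayesian network. The *value* is the largest expectation of a tabulated payoff $F$ with values in $[0,1]$.

**Lemma 5.** *For fixed orderly $(G,g)$, one can construct in polynomial time a nested decision problem, on a fixed partial order, whose value is $\theta^+$.*

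**Lemma 6.** *For a fixed partial order, the value of a nested decision problem of size $n$ can be approximated within $\varepsilon$ in time $\exp(O((\varepsilon^{-1}\log n)^c))$, where $c$ depends only on the order.*

Lemma 5 turns pairwise separation into a global factorization. Lemma 6 removes decisions one at a time, replacing each by a best response to a short list of sample configurations. We can now give the classification.

**Theorem 4.** *Fix $G$ and an edge set $g$, and consider Markovian models with finite domains.*

1. *If every pair of witnesses is linked, which includes the case of at most one witness, the bounds can be computed in polynomial time.*
2. *If every pair is linked or separated, and some pair is separated, computing $\theta^+$ is NP-hard. The bounds can be approximated within any $\varepsilon\in(0,1)$ in time $\exp(O((\varepsilon^{-1}\log n)^c))$, with $c$ depending only on $G$. Under ETH, approximating $\theta^+$ within some constant requires time $n^{(\log n)^{1-o(1)}}$.*
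3. *If some pair is neither linked nor separated, $\theta^+$ is NP-hard to approximate within some constant.*

*Proof:* Part 3 follows from Lemma 3 and Theorem 3.

In part 1 there are at most two witnesses, since the last of three would have two witness parents. With none, $\theta$ is identified. With one, Lemma 4 gives one transport problem for each value of its parents other than $Z$.

Now take a linked pair $X\to R$. Let $c$ range over the values of $Pa(X)\setminus\{Z\}$, and $d$ over the values of $Pa(R)\setminus(Pa(X)\cup\{X\})$. Summing out the other variables gives nonnegative coefficients $h$, computable from the tables, with

$$\theta=\sum_{c,d,p,p',r,r'}\gamma_X(p,p'\mid c)\,\gamma_R(r,r'\mid c,d,p,p')\,h(c,d,p,p',r,r').$$

By Lemma 4 and the nonnegativity of $\gamma_X$,

$$\theta^+=\sum_c\ \max_{\gamma_X}\sum_{p,p'}\gamma_X(p,p')\sum_d\ \max_{\gamma_R}\sum_{r,r'}\gamma_R(r,r')\,h(c,d,p,p',r,r').$$

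Each maximum is over couplings of the two relevant table rows. There are polynomially many such linear programs.

In part 2, the algorithm is given by Lemmas 5 and 6. For the lower bounds, take a free game and a separated pair $R_1,R_2$. Identify each player's answer set with a cyclic group. On every row, let $R_i$ be a uniform pair $(q_i,b_i)$ consisting of a question and a group element. Watch both witnesses. Let the score be the payoff for questions $q_i^*$ and answers $b_i^g-b_i^*$.

Neither witness is an ancestor of the other, so their parents other than $Z$ are constant. The two question–answer pairs are thus functions of $U_{R_1}$ and $U_{R_2}$ respectively, which gives $\theta\le\omega$. A strategy $(\alpha_1,\alpha_2)$ is realized by answering $(q_i,b_i)$ under $z^*$ and $(q_i,b_i+\alpha_i(q_i))$ under $z$. Hence $\theta^+=\omega$, and both lower bounds follow from Section 2.2. □

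Mixing each row with a small amount of the uniform distribution and applying Lemma 2 shows that the hardness results also hold for strictly positive tables. An inverse-polynomial amount suffices for the exact hardness in part 2. In Theorem 2, the first alternative becomes $[\theta^-,\theta^+]\supseteq[\varepsilon,1-\varepsilon]$.

## 6 Conclusions

For edge-blocking effects in Markovian models, the existence of a witness decides identifiability, and the relations between pairs of witnesses decide the complexity of sharp bounds. Exact computation by optimal transport extends from one witness to two linked witnesses. Unless P = NP, no other arrangement of two or more witnesses admits an exact polynomial-time algorithm. Under ETH, none admits a polynomial-time approximation scheme either.

These are worst-case statements about growing domains, and they do not prevent exact computation in small instances. We have not classified models with hidden confounders, or effects along arbitrary sets of paths, where a node can have more than two versions. We have also not determined exactly which graphs in the third class have the extreme gap of Theorem 2.

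## 7 Appendix: Proofs

**Proof of Lemma 1.** Start from the coloring problem of Section 2.2, with $\Gamma=\mathbb Z_3$. Each orientation $(a,a')$ of each edge contributes two elements $e$ to $E$. One has $(e_0,e_1)=(a,a')$ and $D_e=\{1,2\}$. The other has $(e_0,e_1)=(a',a')$ and $D_e=\{0\}$. Put

$$T=\{0,1\},\qquad q(e,t)=(t,e_t),\qquad D(e,0)=\{0\},\qquad D(e,1)=D_e.$$

Given a proper coloring, the players always win if Alice reports the color of $e_0$ and Bob that of $e_t$.

In general, Bob's strategy is a pair of colorings $\beta_0,\beta_1$. The players win on $e$ for both values of $t$ only if $\beta_1(e_1)-\beta_0(e_0)\in D_e$. If $\beta_0(a)=\beta_0(a')$, this fails for one of the two elements contributed by $(a,a')$. So in the negative case $\omega\le1-\delta/4$.

A constant number of parallel repetitions lowers this to $\varepsilon$, preserves value 1, and gives a difference game over a power of $\mathbb Z_3$. Finally, replace $\Gamma$ by $\Gamma\times\mathbb Z_2$ and each winning set $D$ by $D\times\{0\}$. The value is unchanged, and players who disagree in the new coordinate always lose. □

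**Proof of Theorem 2, pattern (c).** Assume (a) is absent. Let $K$ be the set of common parents of $R_1$ and $R_2$ in $G-Z$. Take a shortest path $R_1,Q_0,\dots,Q_m,R_2$ that is d-connecting given $K$.

Its first edge points into $R_1$. Otherwise, following arrows from $R_1$ would lead to $R_2$, or to a collider that is an ancestor of $R_1$, and both are impossible. Likewise its last edge points into $R_2$. Thus $Q_0,Q_m\notin K$ and $m\ge1$. No other non-collider is a parent of $R_1$ or $R_2$, since it would provide a shorter d-connecting path. Every $Q_j$ is a proper ancestor of $R_1$ or $R_2$, and hence a descendant of neither.

If there are no colliders, give the path the joint law $Q_0=e$ and $Q_1=\dots=Q_m=q(e,t)$. This is a Markov chain, so tables can generate it along any orientation without colliders.

Otherwise the colliders $C_1,\dots,C_k$ divide $Q_0,\dots,Q_m$ into $k+1$ nonempty segments, numbered from 0. Identify Bob's questions with a cyclic group. Let all nodes of segment 0 carry a common uniform $e$. For $j\ge1$, let all nodes of segment $j$ carry a common uniform group element $x_j$. The colliders carry

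$$s_1=x_1+q(e,t),\qquad s_j=x_j-x_{j-1}\quad(j\ge2),$$

where $C_1$ draws $t$ itself. Every descendant of $C_j$ that is a proper ancestor of $R_1$ or $R_2$ also carries a copy of $s_j$.

Each $s_j$ reaches $K$, and $s=(s_1,\dots,s_k)$ is uniform and independent of $(e,t)$. The reference row of $R_1$ is equivalent to $(e,s)$. That of $R_2$ is equivalent to $(x_k,s)$, and hence to $(q(e,t),s)$. In the case without colliders the rows have the same form, with $s$ empty.

Let each child of $Z$ among the proper ancestors of $R_1,R_2$ also record the value of $Z$ it reads, and count $Z$ itself as a record. As (a) is absent, each $R_i$ is within two open edges of $Z$. Its two rows therefore contain fixed, distinct patterns of records.

Examine $R_1$ and $R_2$. Give score 1 if the two rows of each agree apart from the records, and $\Delta_{R_2}-\Delta_{R_1}\in D(e,t)$. Here $e$ and $t$ are decoded from the reference rows. Otherwise give score 0.

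When the rows agree, $\Delta_{R_i}$ is a function of the reference row of $R_i$ and of $U_{R_i}$. Fixing $s$, $U_{R_1}$ and $U_{R_2}$, which are jointly independent of $(e,t)$, gives a strategy for the game. Hence $\theta\le\omega$.

Conversely, let the mechanisms of the ancestors use $Z$ only for their records and ignore the records of others. The rows then always agree apart from the records. Any strategy is realized by setting $\beta=0$ on reference rows, and setting $\beta$ to the player's answer on $g$-rows. So $[\theta^-,\theta^+]=[0,\omega]$. □

**Proof of Theorem 3.** By Theorem 2 we may assume (a)–(c) are absent. Take a graph with $m$ edges and maximum cut fraction $\kappa$, and let $\Gamma=\mathbb Z_2$. All scores below are indicators.

Let $\mu$ give each vertex $a$ mass $\deg(a)/2m$. A *slot* is a pair $(\ell,\lambda)$ of an edge and a bit. Under a labeling $\tau$ of the vertices by bits, $a$ *fills* $(\ell,\lambda)$ if $a\in\ell$ and $\tau(a)=\lambda$.

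A cut edge has two slots that can be filled, and an uncut edge has one. Let $\kappa(\tau)$ be the fraction of edges cut. Then every coupling of $a\sim\mu$ with a uniform slot $\sigma$ satisfies

$$P(a\text{ fills }\sigma)\le\frac{1+\kappa(\tau)}2.\tag{1}$$

Equality is attained by suitably matching the two endpoints of each edge to its two slots, with mass $1/2m$ for each match. In this coupling $a\in\ell$ always holds.

*Pattern (d).* Let $X_1\to R$ and $X_2\to R$ be the open edges, with $X_2$ not an ancestor of $X_1$. Let $X_1$ have law $\mu$ under $z^*$, and be a uniform slot under $z$. Let $X_2$ be a uniform bit under $z^*$, and 0 under $z$. Examine $R$.

Write $a=X_1^*$, $\sigma=(\ell,\lambda)=X_1^g$ and $t=X_2^*$. Score the event that $a\in\ell$ and $\Delta_R=t\lambda$. In every compatible model $t$ is uniform and independent of $(a,\sigma)$. The rows of $R$ are indexed by $(a,t)$ and by $\sigma$.

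Put $\tau(a)=\beta(a,0)+\beta(a,1)$. Success for both values of $t$ requires that $a$ fill $\sigma$, so (1) gives $\theta\le(3+\kappa)/4$. For a maximum cut $\tau$, equality holds with $\beta(a,t)=t\tau(a)$, $\beta(\sigma)=0$ and the coupling above.

*Pattern (e).* Let $X\to R$ be the only open edge into $R$. Orient each edge of the input graph as $\ell=(\ell_0,\ell_1)$. For a uniform edge $\ell$, let $X$ be $\ell_0$ or $\ell$ with equal probability under $z^*$, and $\ell$ or $\ell_1$ with equal probability under $z$. Examine $R$. Its row is the same injective function of $X$ in both versions.

Score the event that, for some $\ell$, either $(X^*,X^g)=(\ell_0,\ell)$ and $\Delta_R=0$, or $(X^*,X^g)=(\ell,\ell_1)$ and $\Delta_R=1$. Each of these $2m$ pairs has probability at most $1/2m$, and one coupling attains all these probabilities.

Both tests for $\ell$ can pass only if $\beta(\ell_0)\ne\beta(\ell_1)$. Setting $\beta(\ell)=\beta(\ell_0)$ passes both in that case, and one otherwise. So $\theta^+=(1+\kappa)/2$.

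*Pattern (f).* We may now assume (d) and (e) are absent too, so every witness receives an open edge from $Z$. Let $R_1$ have law $\mu$ under $z^*$, and be a uniform slot under $z$. Watch $R_1$ and examine $R_2$.

Since (a) is absent and there is no open edge $R_1\to R_2$, every directed path from $R_1$ to $R_2$ contains a closed edge. Both rows of $R_2$ are therefore injective functions of $a=R_1^*$ alone, and they differ in the entry for $Z$. Thus $\Delta_{R_2}=\tau(a)$, where the labeling $\tau$ can be chosen freely. Score the event that $a$ fills $R_1^g$. By (1), $\theta^+=(1+\kappa)/2$.

In each case, approximating $\theta^+$ approximates $\kappa$. □

**Proof of Lemma 5.** Work in $G-Z$. For a witness $R$, let $I_R$ be its set of parents and $J_R=I_R\cup\{R\}$. Let $\mathcal F$ be the family of all these sets. Say that sets $A$ and $B$ *commute* if

$$A\setminus B\ \perp\ B\setminus A\ \mid\ A\cap B,$$

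where $\perp$ denotes d-separation. Nested sets commute trivially.

*Members of $\mathcal F$ commute.* For a linked pair $X\to R$ we have $J_X\subseteq I_R$, so all four sets are nested. For a separated pair $R,S$, the set $I_R\cap I_S$ separates $R$ from $S$ in the moral graph of their ancestors [9]. Each witness is adjacent there to its parents. So this set also separates the rest of $J_R$ from the rest of $J_S$.

*Commuting is preserved by unions and intersections.* We use the decomposition, weak union, composition and intersection properties of d-separation [13]. Suppose $A$ commutes with $B$ and with $C$.

By weak union, $A\cap(B\cup C)$ separates $A\setminus(B\cup C)$ from both $B\setminus A$ and $C\setminus A$. By composition, $A$ commutes with $B\cup C$.

Now put $W=(B\cap C)\setminus A$, $A_0=A\cap B\cap C$, $A_1=(A\cap B)\setminus C$ and $A_2=A\setminus B$. Commuting with $B$ gives $W\perp A_2\mid A_0\cup A_1$. Commuting with $C$ and weak union give $W\perp A_1\mid A_0\cup A_2$. The intersection property yields $W\perp A_1\cup A_2\mid A_0$, so $A$ commutes with $B\cap C$.

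Applying this in each argument, any two sets built from $\mathcal F$ by unions and intersections commute.

*Factorization.* Let $O=\bigcup_R J_R$. For $v\in O$, let $[v]$ be the intersection of the members of $\mathcal F$ containing $v$. Group nodes with equal $[v]$ into blocks, ordered by inclusion of these sets. Since $u\in[v]$ implies $[u]\subseteq[v]$, the blocks strictly below a block $K$ have union $[K]\setminus K$.

List the blocks in a linear extension of this order. The union $B$ of the blocks preceding $K$ is a union of sets $[u]$. It therefore commutes with $[K]$, and $B\cap[K]=[K]\setminus K$. By the chain rule, the reference versions satisfy

$$P_{z^*}(O)=\prod_K P_{z^*}\bigl(K\mid[K]\setminus K\bigr),\tag{2}$$

with conditionals on null events chosen arbitrarily.

If a member of $\mathcal F$ contains a witness $R$, it contains $J_R$, by condition 3 of Definition 5. Hence $[R]=J_R$. Each parent $u$ of $R$ has $[u]\subseteq I_R$. So $\{R\}$ is a block, and its factor in (2) is its table on the reference row.

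Write each coupling as that table row times a kernel $\rho_R$ for $R^g$, given $R^*$ and the needed versions of $I_R$. The joint law of all needed reference versions and all $R^g$ is then $P_{z^*}\cdot\prod_R\rho_R$. Each $\rho_R$ involves only versions of nodes in $O$. Consequently the law of $\bar O$ is obtained from (2) by replacing each witness factor with its coupling.

For the same reason, $F(\bar o)=P(Y^g=y\mid\bar O=\bar o)$ can be computed without knowing the couplings. The remaining reference versions follow $P_{z^*}(\cdot\mid o^*)$, and the remaining $g$-versions follow their tables.

Take the blocks as variables and $F$ as the payoff. Give witness blocks their transport polytopes, and give other blocks the single distributions in (2). By Lemma 4, the value is $\theta^+$. □

**Proof of Lemma 6.** We first show how to eliminate one variable with error at most $2\eta$. Choose $v$ such that $I={\downarrow}v$ has the largest cardinality. Then $v$ is maximal in the order. Write the payoff as $F(w,a)$, where $a$ is the value of $v$ and $w$ is the configuration of the other variables. Let $s=\lceil\eta^{-2}\ln(2n)\rceil$.

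Delete $v$. For each $u\notin I\cup\{v\}$, add a maximal variable $u'$ with ${\downarrow}u'=I\cap{\downarrow}u$. Its values are lists of $s$ values of $u$, and all distributions are allowed for it. Call such added variables *auxiliary*.

A value $x$ of $I$, together with values of the new variables, spells out configurations $w^1,\dots,w^s$ that equal $x$ on $I$. By linear programming, choose $p\in\mathcal P_{v,x}$ maximizing $\sum_{j,a}p(a)F(w^j,a)$. Define the new payoff to be $\sum_a p(a)F(w,a)$.

*The value does not increase.* The new variables depend only on $x$ and on independent randomness. Averaging $p$ over that randomness gives a point of $\mathcal P_{v,x}$, and hence a strategy of the old problem with the same expected payoff.

*The value drops by at most $2\eta$.* Fix an optimal old strategy. Represent each variable as a function of the variables below it and its own independent noise. Let $w(x,\xi)$ be the configuration obtained by fixing $I$ at $x$ and computing the other variables, except $v$, from the noise vector $\xi$. Since $I$ is downward closed, this has the conditional law of $w$ given $x$ whenever $x$ has positive probability.

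There are at most $n$ pairs $(x,a)$, and $2ne^{-2s\eta^2}<1$. By Hoeffding's inequality and a union bound, there exist $\xi^1,\dots,\xi^s$ such that

$$\Bigl|\frac1s\sum_jF\bigl(w(x,\xi^j),a\bigr)-\mathbb E\,F\bigl(w(x,\xi),a\bigr)\Bigr|\le\eta\quad\text{for all }x,a.$$

By transitivity, the $u$-coordinate of $w(x,\xi^j)$ depends on $x$ only through $I\cap{\downarrow}u$. So $u'$ can announce these $s$ coordinates. The resulting $p$ is within $2\eta$ of a best response for every $x$.

*Termination.* Fix $I$ as above. Eliminate, one at a time, the original variables whose lower set is $I$. Then merge all auxiliary variables with lower set $I$ into one variable on the product domain. This preserves the value, since deterministic choices are optimal for them. Eliminate the merged variable.

In this last step, every other variable $u$ has $I\cap{\downarrow}u\subsetneq I$, so no variable with lower set $I$ remains. Only proper subsets of $I$ have been introduced as new lower sets. Proceeding by decreasing cardinality, we remove all variables in at most $k$ eliminations, where $k$ depends only on the order.

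With $\eta=\varepsilon/2k$, the constant payoff left at the end is within $\varepsilon$ of the value. An elimination on an instance of size $n$ takes time, and produces an instance of size, $\exp(O(\eta^{-2}\log^2n))$. Composing $k$ such steps gives the stated bound. □

## References

[1] Aaronson, S., Impagliazzo, R., and Moshkovitz, D. AM with multiple Merlins. In *Proceedings of CCC* (2014). arXiv:1401.6848.

[2] Andersson, S. A., and Perlman, M. D. Lattice models for conditional independence in a multivariate normal distribution. *Annals of Statistics 21* (1993).

[3] Avin, C., Shpitser, I., and Pearl, J. Identifiability of path-specific effects. In *Proceedings of IJCAI* (2005). Long version: UCLA Technical Report R-321-L.

[4] Bellot, A. A graphical criterion for linear causal bounds. arXiv:2611.33950 (2026).

[5] Cheridito, P., and Eckstein, S. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085 (2023).

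[6] De Lara, L., and Ganassali, L. What is a good matching of probability measures? A counterfactual lens on transport maps. arXiv:2509.16027 (2025).

[7] Håstad, J. Some optimal inapproximability results. *Journal of the ACM 48* (2001).

[8] Ho, Y.-C., and Chu, K.-C. Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control 17* (1972).

[9] Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks 20* (1990).

[10] Levis, A. W., and Bonvini, M. Sharp mediation analysis with recanting witnesses. arXiv:2612.15458 (2026).

[11] Mauá, D. D., de Campos, C. P., and Zaffalon, M. The complexity of approximately solving influence diagrams. In *Proceedings of UAI* (2012).

[12] Miles, C., Kanki, P., Meloni, S., and Tchetgen Tchetgen, E. On partial identification of the natural indirect effect. *Journal of Causal Inference 5* (2017).

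[13] Pearl, J. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] Pearl, J. Direct and indirect effects. In *Proceedings of UAI* (2001).

[15] Petrank, E. The hardness of approximation: gap location. *Computational Complexity 4* (1994).

[16] Raz, R. A parallel repetition theorem. *SIAM Journal on Computing 27* (1998).

[17] Shpitser, I. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science 37* (2013).

[18] Vorob'ev, N. N. Consistent families of measures and their extensions. *Theory of Probability and Its Applications 7* (1962).

[19] Zaffalon, M., Antonucci, A., Cabañas, R., Huber, D., and Azzimonti, D. Efficient computation of counterfactual bounds. arXiv:2307.08304 (2023).

[20] Zhang, J., Tian, J., and Bareinboim, E. Partial counterfactual identification from observational and experimental data. In *Proceedings of ICML* (2022).
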